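\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Direct Proof of the Stability Region of Two-User Queue-Aware Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stability region obtained by Dimitriou and Pappas for two-user slotted ALOHA with multi-packet reception and queue-aware transmission. Arrivals are i.i.d.\ over time with finite means. Each user is assumed to have a positive service probability that does not decrease when the other queue is empty. One weighted sum of the queue lengths has constant drift as long as a given queue is non-empty. Adding one correction term to this sum proves stability in the region, and adding one term to its exponential proves instability outside the closure. No dominant system or coupling is used. We also settle the boundary, which the dominant-system argument does not cover. Apart from two explicit degenerate cases, the boundary is unstable, even when the arrivals have infinite variance. Examples show that neither the condition on the service probabilities nor the exclusion of the two cases can be dropped.
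\end{abstract}

\section{Introduction}

In the ALOHA protocol \cite{Abramson}, users share a channel by transmitting at random. When they have buffers, the first question is which arrival rates can be sustained. The question is delicate even for two users, because the rate at which one queue is served depends on whether the other is empty.

Dimitriou and Pappas \cite[Theorem III.1]{DP} determined the stability region of a two-user network in which the receiver has multi-packet reception (MPR) and each user adapts to the status of the other queue. This work gives a self-contained proof of that theorem from one-slot drifts. The three-user and delay results of \cite{DP} are not considered.

\subsection{Related Work}

The two-user collision channel was solved in \cite{TM}. The usual proof is the dominant-system technique of Rao and Ephremides \cite{RE}, which was developed in \cite{Szp}, applied to MPR in \cite{NMT}, and followed in \cite{DP}. One user is made to send dummy packets, and this auxiliary system is coupled with the original one. The stationary regime of one auxiliary queue then supplies a service process to which Loynes' theorem \cite{Loynes} is applied. Necessity follows by arguing that the two systems are indistinguishable in saturation. A detailed treatment of the comparison method, in continuous time and off the boundary of the region, is given in \cite{BJL}.

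A second approach regards the system as a random walk in the quarter plane. For non-zero interior drift, such walks were classified using almost linear Lyapunov functions \cite{Malyshev} and, under second moments, quadratic forms \cite{Fayolle}; see also \cite{VL,Rosenkrantz,Zachary,FMM}. The corner of the ALOHA region corresponds to zero interior drift. There the classification depends on the covariance of the jumps, and the recent study \cite{CMW} assumes moments of order greater than two.

Closest to our stability proof are the works \cite{KM} and \cite{FST}. The former applies a criterion with several Lyapunov functions to slotted ALOHA and obtains linear sufficient conditions. The latter adds Lyapunov functions for the two components of a Markov-modulated chain and estimates the drift over many slots. Linear forms adapted to the boundary drifts, and exponential supermartingales for transience, are classical \cite{Malyshev,FMM}. On the boundary we set the stationary drift of an exponential to zero, as in the transform method \cite{HM}. We then combine second-order balance equations, an idea used to compute delays in \cite{SS} and \cite[Section VII]{DP}.

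\subsection{Contribution}

We assume i.i.d.\ arrivals with finite means and the condition \eqref{mono} below on the service probabilities. Our contribution has two parts.

\subsubsection{Inside and Outside the Region}
Each direction follows from one drift inequality for one explicit function, \eqref{V} or \eqref{g}. No auxiliary system, coupling, Loynes' theorem or multi-slot estimate is needed. Convex and non-convex regions are treated together. Beyond basic facts on Markov chains and supermartingales, we quote only Foster's criterion.

\subsubsection{The Boundary}
The theorem in \cite{DP} is stated with strict inequalities, so it also asserts instability on the boundary. Loynes' theorem, as used there, concerns only unequal arrival and service rates. We prove the assertion for all non-degenerate systems, corner included, and show that it can fail for degenerate ones. This part is longer and has no counterpart in \cite{DP}.

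Section \ref{sec:model} describes the model. Section \ref{sec:region} states the theorem and proves it off the boundary. Section \ref{sec:boundary} completes the proof, and Section \ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

\subsection{Network Model}

Let $Y_n=(N_{1,n},N_{2,n})$ be the queue lengths at the start of slot $n$. They evolve as
\[
Y_{n+1}=Y_n-D_n+A_n ,
\]
where $D_n\in\{0,1\}^2$ records the successful transmissions and $A_n\in\mathbb{Z}_+^2$ the arrivals. The vectors $A_n$ are i.i.d.\ with finite mean $\lambda=(\lambda_1,\lambda_2)$, and $A_n$ is independent of $D_n$ and of the past. Its two components may be dependent. For a generic slot we write $A=(A_1,A_2)$, $D=(D_1,D_2)$ and $\xi=(\xi_1,\xi_2)=A-D$.

A non-empty user $k$ transmits with probability $\alpha_k$ if the other queue is non-empty, and with probability $\alpha_k^*$ otherwise. An empty user is silent.

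\subsection{Physical Layer Model}

Let $a_k$ be the probability that $D_k=1$ when both queues are non-empty. Let $b_k$ be the same probability when only queue $k$ is non-empty. In the notation of \cite{DP},
\[
a_1=\alpha_1\left[(1-\alpha_2)P_{1/\{1\}}+\alpha_2\left(P_{1/\{1,2\}}+P_{1,2/\{1,2\}}\right)\right],
\qquad b_1=\alpha_1^*\tilde P_{1/\{1\}},
\]
and symmetrically for user 2. Here $P_{1/\{1\}}$ and $\tilde P_{1/\{1\}}$ are the success probabilities of a lone transmission when queue 2 is non-empty and empty, respectively. The terms $P_{1/\{1,2\}}$ and $P_{1,2/\{1,2\}}$ are the probabilities that only packet 1, or both packets, survive a simultaneous transmission. Thus $a_1=\alpha_1\widehat\alpha_2$, $a_2=\alpha_2\widehat\alpha_1$ and $a_k-b_k=\widehat d_k$ in \cite{DP}.

We use only one further property of the channel: given the past, the law of $D$ depends only on which queues are non-empty. Hence $Y_n$ is a Markov chain, and the law of $\xi$ is constant on each of four \emph{faces}: the origin, the two half-axes, and the interior. The drift of a function $f$ is
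\[
\Delta f(x,y)=E\left[f(Y_1)-f(Y_0)\mid Y_0=(x,y)\right].
\]

Throughout we assume
\begin{equation}\label{mono}
0<a_k\le b_k,\qquad k=1,2.
\end{equation}
Positivity is needed for the region to be defined. The second inequality is not listed in the theorem of \cite{DP}, but it is implicit in the dominance argument, and the formula is false without it (Remark \ref{rem:mono}).

The system is \emph{stable from} an initial state if each $N_{k,n}$ converges in distribution to a proper limit. It is \emph{stable} if this holds from every initial state. We call it \emph{degenerate} if
\begin{itemize}
\item $A_k=1$ almost surely for some $k$, or
\item $b_1=b_2=1$ and $A_1+A_2\le1$ almost surely.
\end{itemize}
The geometric arrivals of \cite{DP} with $\lambda\ne0$ are never degenerate. Neither are independent Bernoulli arrivals with rates in $(0,1)$.

\section{Stability Region for $N=2$ Users}\label{sec:region}

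\begin{thm}\label{main}
Assume \eqref{mono}, and let $\mathcal R=\mathcal R_1\cup\mathcal R_2$, where
\begin{align*}
\mathcal R_1&=\left\{\lambda\ge0:\ \lambda_1<b_1-(b_1-a_1)\frac{\lambda_2}{a_2},\ \ \lambda_2<a_2\right\},\\
\mathcal R_2&=\left\{\lambda\ge0:\ \lambda_2<b_2-(b_2-a_2)\frac{\lambda_1}{a_1},\ \ \lambda_1<a_1\right\}.
\end{align*}
\begin{enumerate}
\item If $\lambda\in\mathcal R$, the system is stable.
\item If $\lambda$ is outside the closure of $\mathcal R$, the system is not stable. More precisely, for some $k$, $N_{k,n}\to\infty$ with positive probability whenever $N_{k,0}$ is large enough.
\item If $\lambda\notin\mathcal R$ and the system is non-degenerate, it is not stable from any initial state.
\end{enumerate}
In particular, a non-degenerate system is stable if and only if $\lambda\in\mathcal R$.
\end{thm}

\begin{proof}[Proof of 1) and 2)]
Put $\theta=(b_1-a_1)/a_2\ge0$ and
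\[
W(x,y)=x+\theta y,\qquad
\gamma=\lambda_1+\theta\lambda_2-b_1=(\lambda_1-a_1)+\theta(\lambda_2-a_2),
\]
so that $\mathcal R_1=\{\gamma<0,\ \lambda_2<a_2\}$. Since $a_1+\theta a_2=b_1$, the drift of $W$ does not depend on queue 2 while queue 1 is non-empty:
\begin{equation}\label{W}
\Delta W(x,y)=\begin{cases}\gamma,&x>0,\\ \gamma+b_1-\theta b_2 1_{\{y>0\}},&x=0.\end{cases}
\end{equation}

For $0<s\le1$, let $h(u)=u-(1-e^{-su})/s$. This function is convex and non-negative on $\mathbb R$, with $h'(u)=1-e^{-su}$ and
\begin{equation}\label{h}
h(u+v)-h(u)=h'(u)\,v+e^{-su}h(v).
\end{equation}
If $\zeta$ is integrable and $\zeta\ge-c$ with $c\ge0$, then $0\le h(\zeta)\le|\zeta|+e^c$. By dominated convergence,
\begin{equation}\label{small}
E\,h(\zeta)\to0\qquad\text{as }s\downarrow0.
\end{equation}

\emph{1) Stability.} By symmetry, let $\lambda\in\mathcal R_1$. Define
\begin{equation}\label{V}
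V(x,y)=W(x,y)+\kappa\,h(y),\qquad \kappa=\frac{b_1}{a_2-\lambda_2}.
\end{equation}
By \eqref{small}, we can fix $s$ so that $\kappa E\,h(\xi_2)\le|\gamma|/2$ on all four faces. We have $h'(0)=0$, and $E\xi_2\le\lambda_2-a_2$ when $y>0$. Thus \eqref{W} and \eqref{h} give
\[
\Delta V\le\gamma+b_11_{\{x=0\}}-b_1(1-e^{-sy})+\frac{|\gamma|}2
\le-\frac{|\gamma|}2+b_1e^{-sy}1_{\{x=0\}}.
\]
So $V\ge0$ has drift bounded above everywhere, and at most $-|\gamma|/4$ outside a finite set. Foster's criterion \cite{Foster,FMM} states that this finite set is then reached almost surely from every state, and that every closed irreducible class is positive recurrent. Some state of the finite set is visited infinitely often, so the chain almost surely enters such a class.

Convergence in distribution follows once these classes are aperiodic. Since $\lambda_1+\lambda_2<2$, one of the arrival vectors $(0,0)$, $(1,0)$, $(0,1)$ has positive probability. Repeating it leads from any state to the origin, to some $(x,0)$ with $x>0$, or to some $(0,y)$ with $y>0$, respectively. That state has a self-loop, so every closed class is aperiodic.

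\emph{2) Instability.} If $\lambda\notin\mathcal R$, then after relabelling the users one of the following holds:
\[
\text{(O)}\quad\gamma>0,\ \lambda_1>a_1;\qquad\qquad\text{(C)}\quad\gamma=0,\ \lambda_2\le a_2 .
\]
Indeed, if $\lambda_2<a_2$, then $\lambda_1-a_1\ge\gamma\ge0$, which gives (O) or (C). The case $\lambda_1<a_1$ is symmetric. Otherwise, either $\lambda=(a_1,a_2)$, which is (C), or after relabelling $\gamma\ge\lambda_1-a_1>0$, which is (O). In the critical case (C) we have $t\lambda\in\mathcal R_1$ for $0\le t<1$. Hence only the overloaded case (O) occurs outside the closure of $\mathcal R$.

Assume (O). The increment $\xi_W=\xi_1+\theta\xi_2$ has positive mean when $x>0$, and $\xi_1$ has positive mean in the interior. Since $Ee^{-s\zeta}=1-s(E\zeta-Eh(\zeta))$, \eqref{small} provides $s$ and $r<1$ such that $Ee^{-s\xi_W}\le r$ when $x>0$ and $Ee^{-s\xi_1}\le r$ in the interior. Choose $\varepsilon>0$ with $\rho=r+\varepsilon e^s<1$, and define
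\begin{equation}\label{g}
g(x,y)=e^{-sW(x,y)}+\varepsilon e^{-sx}.
\end{equation}
Then $g+\Delta g\le\rho g$ whenever $x>0$. In the interior this holds term by term. On the half-axis $y=0$ we have $W=x$ and $\xi_1\ge-1$, so $g+\Delta g\le(r+\varepsilon e^s)e^{-sx}\le\rho g$.

Let $\tau$ be the first time at which queue 1 is empty. Then $g(Y_{n\wedge\tau})$ is a supermartingale, and $g\ge\varepsilon$ on $\{x=0\}$. Hence $P(\tau<\infty)\le g(Y_0)/\varepsilon$, which is less than $1$ when $N_{1,0}$ is large. Moreover, $E[g(Y_n);\tau>n]\le\rho^ng(Y_0)$ is summable. So $g(Y_n)\to0$, and therefore $N_{1,n}\to\infty$, almost surely on $\{\tau=\infty\}$.
\end{proof}

\begin{remark}\label{rem:mono}
The formula for $\mathcal R$ fails whenever $b_k<a_k$ for some $k$. If $b_2<a_2$, take $\lambda_1=0$ and $b_2<\lambda_2<a_2$. This point lies in $\mathcal R_1$. However, if queue 1 starts empty it stays empty, and queue 2 is overloaded.
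\end{remark}

\begin{remark}
Each type of degeneracy can make a boundary point stable. First, let $a_1=b_1=1$, $A_1\equiv1$ and $\lambda_2<a_2$. Queue 1 is constant after one slot, and queue 2 is a stable single queue. Second, let $b_1=b_2=1$ and $\alpha_1=\alpha_2=1$, with $P_{1/\{1,2\}}=P_{2/\{1,2\}}=1/2$. Let one packet arrive in each slot, at a user chosen by a fair coin. After one slot the total backlog is constant, so the chain moves on a finite set in which every state has a self-loop. Both systems are stable, and in both $\lambda\notin\mathcal R$.
\end{remark}

\section{The Boundary and the Initial State}\label{sec:boundary}

This section proves part 3) of Theorem \ref{main}. The system is non-degenerate, and we treat the cases (C) and (O) in turn.

\subsection{Critical Arrival Rates}

If the system is stable from some initial state, the laws of $Y_n$ are tight. Any limit point of their Ces\`aro averages is then a stationary distribution. In case (C) it therefore suffices to show that no stationary distribution exists. The next lemma provides balance equations that require no moments of the queue lengths.

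\begin{lemma}\label{bal}
Let $Y=(N_1,N_2)$ have a stationary distribution. Let $Z=pN_1+qN_2$ with $p,q\ge0$, and let $\zeta=p\xi_1+q\xi_2$ be its increment. Then $E\zeta=0$ and
\[
R_Z:=E\left[e^{-sZ}h(\zeta)\right]=-E\left[h'(Z)\,\zeta\right].
\]
\end{lemma}

\begin{proof}
The equality $Ee^{-s(Z+\zeta)}=Ee^{-sZ}$ reads $E[e^{-sZ}\zeta]=E[e^{-sZ}h(\zeta)]$. Letting $s\downarrow0$ and using \eqref{small} gives $E\zeta=0$. Subtracting $E\zeta$ from the left side gives the second claim.
\end{proof}

\begin{lemma}\label{crit}
A non-degenerate system satisfying \eqref{mono} and (C) has no stationary distribution.
\end{lemma}

\begin{proof}
Suppose that $Y=(N_1,N_2)$ is stationary. We compare the balance equations of $U=\theta N_2$ and $W=N_1+U$, which coincide when queue 1 is empty. Write $\xi_U=\theta\xi_2$ and $\beta=\theta(b_2-\lambda_2)$.

\emph{First order.} By (C), $0<a_1\le\lambda_1\le b_1\le1$. Since $A_1\not\equiv1$, we have $P(A_1=0)>0$. Queue 1 can thus be emptied from any state, and $P(N_1=0)>0$. By \eqref{W}, the drift of $W$ is $0$ when $N_1>0$. It equals $\lambda_1-\beta$ when $N_1=0<N_2$, and is at least $\lambda_1-\beta$ at the origin. Hence $E\xi_W=0$ forces $\beta\ge\lambda_1$. In particular $\theta>0$, $b_2>\lambda_2$, and $\eta:=\lambda_1/\beta\in(0,1]$.

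\emph{Second order.} The drift of $U$ is $-\beta$ when $N_1=0<N_2$, and is non-positive in the interior. Put $I=E[h'(U);N_1=0]$. As $h'(0)=0$, Lemma \ref{bal} gives
\[
R_W=(\beta-\lambda_1)I,\qquad R_U\ge\beta I,\qquad\text{and so}\qquad R_W\le(1-\eta)R_U .
\]
Clearly $R_U\le Eh(\xi_U)$. Given the face containing $Y$, the increment $\xi$ is independent of $Y$. Therefore $R_W\ge c_sEh(\xi_W)$, where $c_s$ is the minimum of $E[e^{-sW}\mid Y\in S]$ over the faces $S$ of positive probability. Since $c_s\to1$ as $s\downarrow0$, for each $\eta'\in(0,\eta)$ and all small $s$ we have
\begin{equation}\label{fatou}
E\left[\frac2s\Big(h(\xi_W)-h(\xi_U)+\eta'h(\xi_U)\Big)\right]\le0.
\end{equation}
We have $-1\le\xi_1\le A_1$ and $-\theta e^\theta\le h'(\xi_U)/s\le\theta A_2$. By convexity,
\[
\frac{h(\xi_W)-h(\xi_U)}s\ge\frac{h'(\xi_U)}s\,\xi_1\ge-\theta e^\theta A_1-\theta A_2 .
\]
This bound is integrable, so Fatou's lemma applies to \eqref{fatou}. Since $2h(u)/s\to u^2$, it yields
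\[
E\left[\xi_1^2+2\theta\xi_1\xi_2+\eta'\theta^2\xi_2^2\right]\le0 .
\]
Because $\xi_1\xi_2\ge-A_1-A_2$, all three terms are integrable. Letting $\eta'\uparrow\eta$, we obtain
\begin{equation}\label{quad}
E\xi_1^2+2\theta E[\xi_1\xi_2]+\omega E\xi_2^2\le0,\qquad
\omega=\eta\theta^2=\frac{\theta\lambda_1}{b_2-\lambda_2}>0 .
\end{equation}

\emph{Evaluation.} Lemma \ref{bal} gives $ED_k=\lambda_k$. Since $D_k^2=D_k$ and $A$ is independent of $D$,
\[
E\xi_k^2=E[A_k(A_k-1)]+2\lambda_k(1-\lambda_k),\qquad
E[\xi_1\xi_2]\ge E[A_1A_2]-2\lambda_1\lambda_2 .
\]
Substitute these into \eqref{quad}, and use $\omega(1-\lambda_2)=\omega(1-b_2)+\theta\lambda_1$ and $\lambda_1+\theta\lambda_2=b_1$. The result is
\[
E\big[A_1(A_1-1)+2\theta A_1A_2+\omega A_2(A_2-1)\big]
+2\lambda_1(1-b_1)+2\omega\lambda_2(1-b_2)\le0 .
\]
Every term is non-negative and must vanish. Thus $A_1+A_2\le1$ almost surely, $b_1=1$, and either $b_2=1$ or $\lambda_2=0$. In the latter case $\lambda_1=1$, so $A_1\equiv1$. Either way the system is degenerate, a contradiction.
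\end{proof}

\subsection{Overload from an Arbitrary Initial State}

In case (O), Section \ref{sec:region} showed that queue 1 escapes to infinity with positive probability once it is long enough. It remains to check that it can become long. This is immediate for an irreducible chain, and the next lemma covers the general case.

\begin{lemma}\label{reach}
In a non-degenerate system satisfying \eqref{mono} and (O), queue 1 can reach arbitrarily large values from every initial state.
\end{lemma}

\begin{proof}
Suppose that $m$ is the largest reachable length of queue 1. This queue has positive drift whenever $x=0$ or $y>0$. So $m\ge1$, and $(m,0)$ is the only reachable state with $x=m$. Considering one step from $(m,0)$, we see that $b_1=1$ and that $A=(1,0)$ whenever $A_1\ge1$. Hence $a_1<\lambda_1\le1$, and $\gamma>0$ reads $\theta\lambda_2>1-\lambda_1\ge0$.

In particular $\lambda_2>0$, so $P(A=(0,j))>0$ for some $j\ge1$. For any such $j$, the state $(m-1,j)$ is reachable. From there, a slot with $A=(1,0)$ and $D_1=0$ is possible, and it leads to $(m,j-D_2)$. This state must be $(m,0)$. Therefore $j=1$, and $D=(0,0)$ is impossible at $(m-1,1)$.

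It follows that $A_1+A_2\le1$, so $\lambda_2\le1-\lambda_1<\theta\lambda_2$. Thus $\theta>1$, that is, $a_1+a_2<1$, and $D=(0,0)$ is possible in the interior. Consequently $m=1$ and $b_2=1$. The system is degenerate, a contradiction.
\end{proof}

Lemmas \ref{crit} and \ref{reach} prove part 3) in cases (C) and (O), respectively. This completes the proof of Theorem \ref{main}.

\section{Conclusions}\label{sec:concl}

We rederived the two-user stability region of \cite{DP} for i.i.d.\ arrivals with finite means and $0<a_k\le b_k$. Stability in the region and instability outside its closure each follow from a one-slot drift inequality built on the weighted backlog $W$. Comparing the stationary balance equations of $W$ and of one queue shows that the boundary is also unstable for every non-degenerate system.

\end{document}
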